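# A classification of the discontinuities in terminal-free pattern inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The terminal-free E-pattern languages are known to be inferrable from positive data over every alphabet except a binary one. This paper determines, for every non-unary alphabet, exactly which countable classes of languages have a *copy* among them, i.e. are homeomorphic to a subclass in the topology of positive data. The first main part shows that, over two letters, every countable class has a copy. For indexed families, texts can even be translated computably in both directions. The second main part shows that, over a finite alphabet with at least three letters, a countable class has a copy if and only if each of its languages has *finite depth*. This new condition lies strictly between the existence of characteristic samples and the existence of telltales. Over an infinite alphabet, characteristic samples are necessary and sufficient. The copies in the second part are not claimed to be effective.

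Hence, all finite alphabets with at least three letters admit the same classes. We also show that, over three or more letters, the terminal-free E-pattern languages are complete for identification in the limit under strong reductions.

## 1 Introduction

A terminal-free pattern is a finite string of variables, and its E-pattern language consists of all words obtained by consistently replacing the variables with possibly empty words. For instance, x₁x₁x₂x₂ generates the products of two squares. Pattern languages go back to Angluin [1], their erasing version to Shinohara [17]. They are a standard subject of Gold's model of identification in the limit [6], in which a learner must converge to a description of a language while reading an enumeration of its words.

For terminal-free patterns, success depends on the alphabet in an unexpected way. Mitchell [12] proves learnability for unary and infinite alphabets. Reidenbach [15] proves non-learnability for two letters, and in [16] he shows that learnability returns for all larger finite alphabets. Mousawi and Zilles [13,14] have recently found the binary obstacle in relational variants of patterns as well. Reidenbach [16] observes that inclusion between terminal-free E-pattern languages is the same over all non-unary alphabets, and he regards the discontinuity as not fully understood. Indeed, the known results do not say how much changes when the third letter is added, nor whether further changes occur later on.

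In the present paper we answer both questions by determining all learning problems, up to homeomorphism, that occur among the terminal-free E-pattern languages.

| Alphabet size | Countable classes that have a copy |
|---|---|
| 2 | all (Theorem 10) |
| finite, at least 3 | those whose languages have finite depth (Theorem 13) |
| infinite | those whose languages have characteristic samples (Theorem 14) |

Thus, the binary class is as far from learnability as a class can be. It contains, for example, an effective copy of the context-sensitive languages, although its own inclusion problem is decidable. The third letter brings a restriction that is strictly stronger than the existence of telltales, and no further letter changes this restriction as long as the alphabet is finite. Nevertheless, over three or more letters the class is a hardest learnable class in the sense of intrinsic complexity (Theorem 22). The non-erasing pattern languages are not (cf. Jain, Sharma [9]).

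The topological view of positive data is taken from Luo, Schulte [11] and de Brecht, Yamamoto [4]. Our approximating morphisms are the passe-partouts of [16], and our encoding of variables by segments follows Jiang et al. [10] and [16]. The binary construction uses the example of [15] as a building block. The tree in Section 3 is modelled on the on-line embeddings of partial orders by Hubička, Nešetřil [7]. To our knowledge, the notion of depth and the classification are new.

## 2 Definitions and preliminary results

Let ℕ := {0, 1, 2, …}. Alphabets are countable. A *pattern* is a non-empty string of variables; inside constructions we also admit the empty string ε. A *substitution* is a morphism from strings of variables to Σ\*. The language L_Σ(α), or L(α), is the set of all images of α under substitutions, and ePAT_tf,Σ is the class of the languages of all patterns.

We write α ⪰ β if some morphism maps α onto β, and α|S for the result of deleting from α all variables outside S. A pattern is *succinct* if no shorter pattern has the same language. For a morphism φ on var(α), a symbol is *private* to u ∈ var(α) if it occurs exactly once in φ(u) and in the image of no other variable of α. If u has a private symbol under ψ∘φ, then it has one under φ.

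The symbol ⊤ always denotes a new variable, so that ⊤ ⪰ α ⪰ ε for every α. A *context* G is a pattern that may contain the reserved variable z, and G[κ] results from replacing z by κ. Patterns that are combined in a construction are first renamed so that they share no variable, but z is never renamed. The product of n such copies of α is written α^⟨n⟩.

A *text* lists the elements of a language, possibly with pauses. A class is *inferrable* if a computable learner converges, on every text for each of its languages, to a recursively enumerable (r.e.) index of that language. An *indexed family* is a sequence of languages with uniformly decidable membership. Let L belong to a class 𝓛, and let E ⊆ L be finite. Then E is a *telltale* if no Y ∈ 𝓛 satisfies E ⊆ Y ⊂ L, and a *characteristic sample* if every Y ∈ 𝓛 containing E contains L (Angluin [2,3]). In an inferrable class every language has a telltale [2].

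We rely on the following results.

**Theorem 1 (Filè [5], Jiang et al. [10])** *Let |Σ| ≥ 2. Then L_Σ(β) ⊆ L_Σ(α) if and only if α ⪰ β. In particular, inclusion is decidable.*

**Theorem 2 (Reidenbach [15,16])** *Let |Σ| ≥ 2, and let α be succinct. Telltales are taken with respect to ePAT_tf,Σ.*

*(a) If φ(α) = β and ψ(β) = α, then ψ∘φ fixes every variable of α.*

*(b) A finite non-empty T ⊆ L(α) is a telltale if and only if, for every u ∈ var(α), there is a w ∈ T such that u has a private letter under every substitution mapping α onto w.*

*(c) If |Σ| = 2, then the language of the succinct pattern x₁²x₂²x₃² has no telltale.*

*(d) If |Σ| ≥ 3, then a telltale for L(α) can be computed from α.*

Parts (a), (b) and (d) are Lemma 6, Theorem 10 and Lemma 25 of [16]. Part (c) is due to [15].

A subclass of 𝓛 is *open* if it is a union of classes {Y ∈ 𝓛 | E ⊆ Y} with E finite. Open classes are closed under supersets. The class ↓Y := {Z ∈ 𝓛 | Z ⊆ Y} is closed. A subclass is *constructible* if it is a finite Boolean combination of open classes. Membership in such a subclass can be decided from text, though not necessarily computably, with a bounded number of mind changes.

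**Definition 3** *A class 𝓚 is a* copy *of 𝓛 if there is a homeomorphism Φ : 𝓛 → 𝓚. Then Φ and its inverse Ψ can be written in the form*

*Y ↦ {w | (E, w) ∈ R for some finite E ⊆ Y}.*

*The copy is* effective *if R can be chosen r.e. for both maps.*

Continuity of Φ means that each w ∈ Φ(Y) lies in Φ(Y′) for all Y′ in a neighbourhood of Y. Copies preserve inclusion, telltales and characteristic samples. For an effective copy, a learner for either class yields one for the other: translate the text, simulate the learner, and translate each r.e. index back. Correct hypotheses stay correct and no mind changes are added. So this applies equally to mind change bounds, behaviourally correct learning and teams.

**Definition 4** *A language L ∈ 𝓛 has* finite depth *in 𝓛 if there are classes 𝓢₀ ⊆ 𝓢₁ ⊆ … ⊆ 𝓢_k = 𝓛 such that*

*(i) 𝓢₀ = {Y ∈ 𝓛 | L ⊄ Y},*

*(ii) Y ∈ 𝓢_j implies ↓Y ⊆ 𝓢_j, and*

*(iii) for j ≥ 1 and Y ∈ 𝓢_j, the class 𝓢_{j−1} ∩ ↓Y is constructible in ↓Y.*

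Here and below, ⊄ means "is not a subset of". Finite depth is preserved by copies and inherited by subclasses.

**Proposition 5** *A language with a characteristic sample has finite depth. A language of finite depth has a telltale.*

**PROOF.** In the first case 𝓢₀ is closed, so k = 1 suffices. In the second case, let j be minimal with L ∈ 𝓢_j. Then 𝓢_{j−1} ∩ ↓L = ↓L \ {L}, so {L} is a Boolean combination of finitely many non-empty open subclasses of ↓L. Each of them contains L. Hence, their intersection is {L}, and {L} is open in ↓L. This yields a telltale. □

## 3 Preparatory technical considerations

We first need a way to pair patterns. With a new variable p, let

F(κ, λ) := p κκ p λλ p,

where the two occurrences of κ, and those of λ, are identical.

**Lemma 6** *If ψ(F(κ, λ)) = F(κ′, λ′), then ψ(κ) = κ′ and ψ(λ) = λ′.*

**PROOF.** Let p′ be the first variable of F(κ′, λ′), and let it occur m times in ψ(p) and n times in ψ(κλ). Then 3m + 2n = 3, so m = 1 and n = 0. As ψ(p) begins and ends with p′, it equals p′. The claim follows by comparing the strings between the occurrences of p′. □

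Next we recall the passe-partouts of [16]. Let Σ be finite, v ∈ var(α) and m ∈ ℕ. List, by increasing length of σ(α), all substitutions σ₁, …, σ_r on var(α) for which |σ(α)| ≤ m and v has no private letter. Let σ̄_l result from σ_l by renaming the letters into variables used for this l only, and put

η_{v,m}(u) := σ̄₁(u) σ̄₂(u) ⋯ σ̄_r(u) for u ∈ var(α).

The following properties are immediate.

**Lemma 7** *The variable v has no private symbol under η_{v,m}. Every σ_l(α) lies in L(η_{v,m}(α)). The morphism η_{v,m} results from η_{v,m+1} by erasing variables, and η_{v,0} erases everything.*

We now give the construction underlying all our copies. Fix a countable class 𝓛 = {L₀, L₁, …} of subsets of ℕ, with repetitions allowed, and write Y↾m := Y ∩ {0, …, m−1}.

A *node* is a binary string s = s₀ ⋯ s_{i−1}; it is responsible for L_i, where i = |s|. Its prefix of length h is s↾h. We call s

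- *m-admissible* if s_h = 1 for every h < i with L_i↾m ⊆ L_h, and
- *admissible* if s_h = 1 for every h < i with L_i ⊆ L_h.

An m-admissible node is admissible, and an admissible node is m-admissible for all large m. The *level* of a set Y at s is

ℓ_s(Y) := sup {m ≥ 1 | s is m-admissible and L_i↾m ⊆ Y}, with sup ∅ := 0.

Levels have the following properties.

(L1) For m ∈ ℕ, the class of all Y with ℓ_s(Y) ≥ m is open, and its members contain L_i↾m.

(L2) ℓ_s(Y) = ∞ if and only if s is admissible and L_i ⊆ Y. If s is not admissible, then ℓ_s(Y) = 0.

(L3) If j < |s| and ℓ_s(L_j) ≥ 1, then s_j = 1 and ℓ_{s↾j}(L_j) = ∞.

For (L3), choose m such that s is m-admissible and L_i↾m ⊆ L_j. Then s_j = 1, and s_h = 1 for every h < j with L_j ⊆ L_h. So s↾j is admissible.

**Definition 8** *A* cell *for s consists of contexts B_s, G_s(Y) for Y ∈ 𝓛, and M_{s,m} for m ∈ ℕ, such that the following hold for all Y, m, κ, κ′.*

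*(C1) G_s(Y)[κ] ⪰ B_s[κ]. If ℓ_s(Y) = ∞, then z does not occur in G_s(Y).*

*(C2) If ℓ_s(Y) ≤ m, then M_{s,m}[κ] ⪰ G_s(Y)[κ].*

*(C3) If M_{s,m}[κ] ⪰ B_s[κ′] and κ′ ≠ ε, then κ ⪰ κ′.*

*(C4) For every substitution σ there is a neighbourhood of Y such that, for each Y′ in it, σ(G_s(Y)) = σ′(G_s(Y′)) for some substitution σ′ with σ′(z) ∈ {ε, σ(z)}.*

**Theorem 9** *Let |Σ| ≥ 2. If every node has a cell, then 𝓛 has a copy in ePAT_tf,Σ.*

**PROOF.** Let d ∈ ℕ and Y ∈ 𝓛. Call a node *active* if it is a prefix of some s′ with |s′| < d and ℓ_{s′}(Y) ≥ 1. Put P^d_s(Y) := ε for inactive s, and otherwise

P^d_s(Y) := F( P^d_{s0}(Y), G_s(Y)[P^d_{s1}(Y)] ).

Let P^d(Y) be this pattern for the empty node. By induction, P^{d+1}(Y) ⪰ P^d(Y). We define Φ(Y) := ⋃_d L(P^d(Y)).

*Claim 1. Φ(L_j) = L(α_j), where α_j := P^{j+1}(L_j) ≠ ε.*

Let d > j and Y = L_j. By (L3), the activity of nodes of length at most j does not depend on d. Let |s| = j. Again by (L3), s0 is inactive, and s1 is inactive unless ℓ_s(L_j) = ∞. In the latter case G_s(L_j) does not contain z. Hence, P^d_s(L_j) does not depend on d, and neither does P^d(L_j). The root is active since the node 1^j has level ∞.

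*Claim 2. Φ is continuous.*

We show by downward induction on |s| that Y ↦ L(P^d_s(Y)) is continuous. If s is inactive for Y, the only word is ε, which lies in all these languages. Otherwise, s is active throughout a neighbourhood of Y, by (L1). A word of L(P^d_s(Y)) is composed of an arbitrary word for p, a word of L(P^d_{s0}(Y)), and a word σ(G_s(Y)) with σ(z) ∈ L(P^d_{s1}(Y)). By the induction hypothesis and (C4), these components are available throughout a neighbourhood of Y. A union of continuous maps is continuous.

For a node s of length i, let I(s) := {i} ∪ {h < i | s_h = 1}.

*Claim 3. For all s and m there is a word w_{s,m} such that*

*(a) ℓ_s(Y) = ∞ implies w_{s,m} ∈ Φ(Y), and*

*(b) w_{s,m} ∈ Φ(Y) implies ℓ_{s↾h}(Y) > m for some h ∈ I(s).*

Put U_i := F(⊤, M_{s,m}[F(⊤, ⊤)]) and V_i := F(ε, B_s[⊤]). For h = i−1, …, 0 and r := s↾h, put

- U_h := F(U_{h+1}, ⊤) and V_h := F(V_{h+1}, ε) if s_h = 0,
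- U_h := F(⊤, M_{r,m}[U_{h+1}]) and V_h := F(ε, B_r[V_{h+1}]) if s_h = 1.

If U₀ ⪰ V₀, then Lemma 6 and (C3) yield U_h ⪰ V_h for all h, and finally F(⊤, ⊤) ⪰ ⊤. This is impossible since every variable of F(⊤, ⊤) occurs more than once. So Theorem 1 provides a word w_{s,m} ∈ L(V₀) \ L(U₀).

Let d > i. If ℓ_s(Y) = ∞, then all prefixes of s are active, and (C1) gives P^d_{s↾h}(Y) ⪰ V_h for h = i, …, 0. This proves (a). If ℓ_{s↾h}(Y) ≤ m for all h ∈ I(s), then (C2) and F(⊤, ⊤) ⪰ P^d_{s1}(Y) give U_h ⪰ P^d_{s↾h}(Y) for h = i, …, 0. This proves (b).

Now define the continuous map

Ψ(Z) := {n | there is a node s with w_{s,n} ∈ Z and n ∈ L_h for all h ∈ I(s)}.

By (b) and (L1), Ψ(Φ(Y)) ⊆ Y. Conversely, let n ∈ L_i, and define s ∈ {0,1}^i by s_h = 1 if and only if L_i ⊆ L_h. Then ℓ_s(L_i) = ∞, so (a) gives n ∈ Ψ(Φ(L_i)). Hence, Ψ inverts Φ. □

## 4 Terminal-free E-pattern languages over two letters

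Over a binary alphabet there is no restriction at all.

**Theorem 10** *Let |Σ| = 2.*

*(a) Every countable class of languages has a copy in ePAT_tf,Σ.*

*(b) Every indexed family (L_i) has an effective copy in ePAT_tf,Σ.*

*(c) In (b), a pattern for the image of L_i can be made computable from i if and only if inclusion is decidable for (L_i).*

The proof is given in Section 4.1. Applying the theorem to the principal ideals of a partial order and using Theorem 1, we obtain:

**Corollary 11** *Let |Σ| ≥ 2. Every countable partial order embeds into (ePAT_tf,Σ, ⊆). For a computable partial order, the patterns can be computed.*

### 4.1 Proof of Theorem 10

Let C := x₁²x₂²x₃². By Theorem 2(b) and (c), there is a variable v of C such that every word of L(C) is generated by some substitution under which v has no private letter. Otherwise, one word for each variable would form a telltale.

With H := F(z, ⊤) and η := η_{v,m}, define

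θ_m(v) := H η(v), and θ_m(u) := u η(u) for the other two variables u.

Put G_m := θ_m(C) and G_∞ := C. By Lemma 7, C ⪰ G_{m+1}[κ] ⪰ G_m[κ], and L(G_m[ε]) contains all words of L(C) of length at most m. So these languages exhaust L(C). The decisive point is that none of the G_m conceals what is inserted for z.

**Lemma 12** *Let m ∈ ℕ and κ′ ≠ ε. If G_m[κ] ⪰ G₀[κ′], then κ ⪰ κ′.*

**PROOF.** Let ψ(G_m[κ]) = G₀[κ′]. The latter pattern is C with v replaced by H′ := p κ′κ′ p yy p. Let θ(u) := ψ(θ_m(u)[κ]), so that

G₀[κ′] = θ(x₁)² θ(x₂)² θ(x₃)².

Each variable u ≠ v of C occurs exactly twice in G₀[κ′], at adjacent positions. The square containing one occurrence contains both, and so it is uu. The remaining square is H′H′. From the order of the squares, θ(u) = u for u ≠ v, and

H′ = θ(v) = ψ(H[κ]) ψ(σ̄₁(v)) ⋯ ψ(σ̄_r(v)). (1)

Consider a variable of σ̄_l(v) that is not erased by ψ. It cannot occur in σ̄_l(u) for u ≠ v, because u does not occur in H′. As it is not private to v, it occurs at least twice in σ̄_l(v). All variables of H[κ] also occur at least twice. Hence, any factor in (1) that contains p contains it at least twice, and so a single factor contains all three occurrences of p. Since H′ begins and ends with p, this factor equals H′.

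Assume that it is ψ(σ̄_l(v)). The string σ̄_l(v) has at most two different variables. Exactly one of them has p in its image; it occurs three times, and its image contains p once. This image is a prefix and a suffix of H′, so it equals p. Then κ′κ′ and yy are both powers of the image of the other variable. This is impossible, as κ′ is non-empty and does not contain y.

Thus, ψ(H[κ]) = H′, and Lemma 6 gives ψ(κ) = κ′. □

**PROOF of Theorem 10.** For every node s, put B_s := G₀, M_{s,m} := G_m and G_s(Y) := G_{ℓ_s(Y)}. Conditions (C1) and (C2) follow from the monotonicity of the G_m, and (C3) is Lemma 12. For (C4), use the neighbourhood given by ℓ_s(Y′) ≥ ℓ_s(Y) if ℓ_s(Y) is finite, and that given by ℓ_s(Y′) ≥ |σ(C)| otherwise. Theorem 9 yields (a).

For (b), let P^{d,m}(Y) be built like P^d(Y), except that only numbers up to m are admitted in the suprema defining the levels. This pattern is defined for every set Y, it is computable from d, m and Y↾m, and its language grows with Y. Since the languages L(G_m[ε]) exhaust L(C), we have Φ(Y) = ⋃_{d,m} L(P^{d,m}(Y)). So Φ is given by the r.e. set of all (E, w) with E finite and w ∈ L(P^{d,m}(E)) for some d, m. The words w_{s,m} can be found by search, so Ψ is given by an r.e. set as well.

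For (c), note that α_j is determined by the levels ℓ_s(L_j) with |s| ≤ j. Let inclusion be decidable and i = |s|. If s is not admissible, the level is 0. If s is admissible and L_i ⊆ L_j, it is ∞. Otherwise, an element of L_i \ L_j bounds the level, which can then be computed. The converse follows from Theorem 1. □

## 5 Terminal-free E-pattern languages over larger alphabets

We now turn to the exact effect of additional letters.

**Theorem 13** *Let 3 ≤ |Σ| < ∞. A countable class has a copy in ePAT_tf,Σ if and only if each of its languages has finite depth.*

The two directions are proven in Sections 5.1 and 5.2. The infinite case is much simpler.

**Theorem 14** *Let Σ be infinite. A countable class has a copy in ePAT_tf,Σ if and only if each of its languages has a characteristic sample.*

**PROOF.** Replace the variables of α by distinct letters. If the resulting word lies in L(β), then β ⪰ α. So this word is a characteristic sample, which proves necessity.

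Conversely, put B_s := M_{s,m} := z. Let G_s(Y) := ⊤ if ℓ_s(Y) = ∞, and G_s(Y) := z otherwise. By (L2) and the assumption, the class of all Y with ℓ_s(Y) = ∞ is open. So this is a cell, and Theorem 9 applies. □

**Corollary 15** *Let |Σ|, |Σ′| ≥ 2. Then ePAT_tf,Σ has a copy in ePAT_tf,Σ′ if and only if |Σ′| = 2, or 3 ≤ |Σ′| < ∞ and |Σ| ≥ 3, or both alphabets are infinite.*

**PROOF.** The positive cases follow from Theorems 10, 13 and 14 and Proposition 5. Over two letters, some language has no telltale, and hence infinite depth. Over a finite alphabet with at least three letters, the class contains a copy of Example 19 below, and so some language has no characteristic sample. □

### 5.1 Proof of Theorem 13: necessity

Let a, b, c ∈ Σ be distinct. We show that all languages of ePAT_tf,Σ have finite depth. Call a morphism mapping α onto τ *tight* if it erases some variables and renames the others injectively.

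**Lemma 16** *Let τ be succinct, and let every morphism mapping α onto τ be tight. Then {L(β) | α ⪰ β ⪰ τ} is constructible in ↓L(α).*

**PROOF.** We measure how much of α a pattern β occupies in a way that ambiguity cannot alter.

*Blocks.* In a pattern, link u to u′ if every u is immediately followed by u′ and every u′ is immediately preceded by u. A *block* is a maximal chain of linked variables, possibly of length 1. Writing one symbol per block gives the *reduced* pattern. Let bl(π) be the number of different blocks of π. Two facts are easily verified.

(B1) Replacing every variable by its own non-empty string of distinct new variables does not change the reduced pattern, up to renaming.

(B2) The variables in S of one block of π lie in one block of π|S. Hence, bl(π|S) ≤ bl(π). In case of equality, this correspondence is a bijection of blocks that identifies the reduced patterns.

*Cores.* A *parse* of a string β is a morphism φ with φ(α) = β. Fix u ∈ var(α) and a position in φ(u). The positions of β that it occupies, one for each occurrence of u, form an *orbit* of φ, *owned* by u.

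Let 𝓜 be a non-empty set of parses of β. An orbit is *common* if it is an orbit of every parse in 𝓜. The pattern core(𝓜) results from β by deleting all positions outside the common orbits and writing a separate variable for each common orbit. For φ ∈ 𝓜, let S(φ, 𝓜) be the set of variables that own a common orbit under φ. Then core(𝓜) results from α|S(φ, 𝓜) by a replacement as in (B1). For α ⪰ β and k ≥ 1, put

g_k(β) := min {bl(core(𝓜)) | 1 ≤ |𝓜| ≤ k}.

These numbers lie between 0 and |α|, and they do not increase with k.

*Decoding.* Fix k and a pattern β₀ with α ⪰ β₀. Let γ map each variable of β₀ onto a product of k|α| *segments* a bᵉ a, where all exponents e ≥ 1 are different. Let γ_v agree with γ except that γ_v(v) := c. Let w be γ(β₀) or some γ_v(β₀).

Assume that σ(β) = w and that 𝓜 is a set of at most k parses of β. The parses σ∘φ of w, for φ ∈ 𝓜, have altogether fewer than k|α| boundaries between images of consecutive variables. So each variable of β₀ that is mapped onto segments has a segment none of whose occurrences is cut by such a boundary. Choose one as its *marker*. In the case of γ_v, the marker of v is c. The markers occur in w exactly at the places given by β₀. Hence, reading off the markers in σ(φ(u)) defines a parse φ′ of β₀.

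Send each position of β₀ to the position of β whose image contains the first letter of the corresponding marker. This map does not depend on φ, and it sends each orbit of φ′ onto an orbit of φ with the same owner. Therefore, if a set 𝓝 of parses of β₀ contains φ′ for all φ ∈ 𝓜, then

S(φ′, 𝓝) ⊆ S(φ, 𝓜). (2)

*Claim 1. If α ⪰ β and γ(β₀) ∈ L(β), then g_k(β) ≥ g_k(β₀).*

Apply (2) with 𝓝 := {φ′ | φ ∈ 𝓜}, and use (B1) and (B2).

Consequently, g_k depends only on the language, and each condition g_k ≥ m defines an open subclass of ↓L(α).

Now assume additionally that ψ(β₀) = τ. For every parse φ of β₀, the morphism ψ∘φ is tight. It follows that ψ is tight. So we may assume τ = β₀|V, where V := var(τ). It also follows that, under every parse of β₀, each v ∈ V is private to some variable. Thus, the positions of v form an orbit of every parse. Let n := |V|.

*Claim 2. Let α ⪰ β, and let γ_v(β₀) ∈ L(β) for all v ∈ V. If g_k(β) ≤ g_{kn}(β₀), then β ⪰ τ.*

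Choose 𝓜 attaining g_k(β). For each v ∈ V, decoding via γ_v(β₀) turns every φ ∈ 𝓜 into a parse φ_v of β₀. Let 𝓝 be the set of all these at most kn parses. Fix φ ∈ 𝓜, and put S := S(φ, 𝓜) and S_v := S(φ_v, 𝓝). By (2), S_v ⊆ S. Moreover,

bl(α|S_v) = bl(core(𝓝)) ≥ g_{kn}(β₀) ≥ g_k(β) = bl(α|S).

So equality holds in (B2). Thus, each φ_v induces a renaming of the reduced pattern of α|S into that of core(𝓝). A renaming of one given string into another is unique, so it is the same for all v.

The elements of V can be regarded as variables of core(𝓝), and core(𝓝)|V = τ. They lie in different blocks. Otherwise, by (B2), τ would have two linked variables, and deleting one of them would contradict succinctness.

Let u_v be the variable to which v is private under φ_v. It lies in the block of α|S that our renaming assigns to the block of v. Hence, α|{u_v | v ∈ V} equals τ up to renaming. By the definition of φ_v, the letter c is private to u_v in the corresponding parse of γ_v(β₀). So u_v has a private variable under φ. Deleting from β everything but one such variable for each v gives τ up to renaming. This proves Claim 2.

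Finally, partition ↓L(α) according to the values of g_k for k = n⁰, n¹, …, n^{|α|+1}. By Claim 1, the finitely many parts are constructible. Let α ⪰ β₀ ⪰ τ. Its |α| + 2 values are non-increasing, so two consecutive ones agree: g_k(β₀) = g_{kn}(β₀). By Claim 2, every language in the same part that contains the words γ_v(β₀) for this k contains L(τ). So the class in the lemma is relatively open in each part, and hence constructible. □

Now let ξ be any pattern. Let 𝓣 be the finite class of the languages of patterns of length at most |ξ|, and put T(Y) := {Z ∈ 𝓣 | Z ⊆ Y}. Within ePAT_tf,Σ define

𝓢₀ := {Y | L(ξ) ⊄ Y} and 𝓢_j := 𝓢₀ ∪ {Y | |T(Y)| ≤ j} for 1 ≤ j ≤ |𝓣|.

Only condition (iii) of Definition 4 needs proof, and only for Y = L(α) ∈ 𝓢_j \ 𝓢_{j−1}. A language Z ⊆ Y lies outside 𝓢_{j−1} if and only if T(Z) = T(Y), i.e. if and only if Z contains all maximal members of T(Y).

Let L(τ) be such a maximal member, with τ succinct. Let ψ(α) = τ, and let S be the set of variables not erased by ψ. Then α|S is no longer than τ, so its language belongs to T(Y). It contains L(τ), and by maximality it equals L(τ). Hence, α|S is succinct and of the same length as τ. So ψ maps the variables in S to single variables, and it does so injectively by Theorems 1 and 2(a). Thus, ψ is tight.

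By Lemma 16, each maximal member of T(Y) defines a constructible subclass of ↓Y. This proves (iii). As finite depth passes to subclasses and copies, the condition in Theorem 13 is necessary.

### 5.2 Proof of Theorem 13: sufficiency

Let q := |Σ|. By Theorem 2(d), no language can now be approximated by proper sublanguages. We therefore approximate it within a slightly larger language. Let

D := x₀ x₁ ⋯ x_q z z x_q ⋯ x₁ x₀,

and let W_m be the product of the patterns η_{x_l,m}(D) for l = 0, …, q, with disjoint variables.

**Lemma 17** *(a) D[⊤]^⟨q+1⟩ ⪰ W_{m+1} ⪰ W_m, and L(W_m) contains all words of L(D) of length at most m.*

*(b) If D[κ] W_m^⟨n⟩ ⪰ D[κ′] and κ′ ≠ ε, then κ ⪰ κ′.*

**PROOF.** Different variables have different private letters. So, under any substitution, one of x₀, …, x_q has none. Now (a) follows from Lemma 7.

In (b), the left pattern is a product of morphic images of D, and in each of them every variable occurs at least twice. The variable x₀ occurs in D[κ′] only at the two ends. So a single factor is mapped onto all of D[κ′]. We obtain θ(D) = D[κ′], where θ first applies either z ↦ κ or some η_{x_l,m}, and then the given morphism.

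Each x_j occurs exactly twice in D[κ′], so it is private to some variable u of D. Its two occurrences share neither their left nor their right neighbour, so θ(u) = x_j. Comparing the first halves, we have

θ(x₀) ⋯ θ(x_q) θ(z) = x₀ ⋯ x_q κ′.

On the left, q + 1 of the q + 2 factors are the single variables x₀, …, x_q. The remaining one is the non-empty string κ′, and hence it is the last. So θ(x_j) = x_j for all j, and θ(z) = κ′. In particular, every x_l has a private symbol, which excludes η_{x_l,m} by Lemma 7. Therefore, κ is mapped onto κ′. □

The next lemma tells us how many copies of D to provide. We keep the enumeration 𝓛 = {L₀, L₁, …}.

**Lemma 18** *Let 𝓢_{j−1} ⊆ 𝓢_j be as in Definition 4. There is a function ρ_j : 𝓢_j → ℕ such that every Y ∈ 𝓢_j has a neighbourhood in which all Y′ ∈ 𝓢_j satisfy ρ_j(Y′) ≥ ρ_j(Y), with strict inequality if exactly one of Y, Y′ lies in 𝓢_{j−1}.*

**PROOF.** For each h with L_h ∈ 𝓢_j, fix finitely many open classes that determine membership in 𝓢_{j−1} within ↓L_h. Let ν_h(Y) be the number of them that contain Y, and put

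ρ_j(Y) := min {h + ν_h(Y) | Y ⊆ L_h ∈ 𝓢_j}.

Let n := ρ_j(Y). For every h ≤ n with L_h ∈ 𝓢_j, require of Y′ that Y′ ⊄ L_h if Y ⊄ L_h, and that Y′ lies in each open class fixed for h that contains Y. This defines a neighbourhood of Y.

Suppose that Y′ ∈ 𝓢_j lies in it, and that ρ_j(Y′) ≤ n is attained at h. Then h ≤ n and Y ⊆ L_h, so

n ≥ h + ν_h(Y′) ≥ h + ν_h(Y) ≥ n.

Hence, ρ_j(Y′) = n, and Y and Y′ lie in the same open classes fixed for h. So both or neither belong to 𝓢_{j−1}. □

Assume that all languages of 𝓛 have finite depth. We construct a cell for each node s. If s is not admissible, we let all its contexts be z.

Let s be admissible, and take 𝓢₀, …, 𝓢_k for the language L_{|s|}. By (L2), ℓ_s(Y) = ∞ exactly if Y ∉ 𝓢₀. For 1 ≤ j ≤ k, put

n_j(Y) := (q+2)^{ρ_j(Y)} for Y ∈ 𝓢_j,

μ_j(Y) := min( {ℓ_s(Y)} ∪ {h | Y ⊆ L_h ∈ 𝓢_{j−1}} ) for Y ∈ 𝓛.

Then μ_j(Y) is finite exactly if Y ∈ 𝓢_{j−1}. For m ∈ ℕ, the condition μ_j ≥ m is open, by (L1) and because each ↓L_h is closed.

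Put Q₀(Y) := z for Y ∈ 𝓢₀, and Q₀(Y) := ⊤ otherwise. For j ≥ 1, writing n := n_j(Y) and μ := μ_j(Y), put

- Q_j(Y) := D[Q_{j−1}(Y)] W_μ^⟨min(n, μ)⟩ if Y ∈ 𝓢_{j−1},
- Q_j(Y) := D[⊤]^⟨n⟩ if Y ∈ 𝓢_j \ 𝓢_{j−1},
- Q_j(Y) := ⊤ if Y ∉ 𝓢_j.

Let G_s(Y) := Q_k(Y). Starting from z, obtain B_s by k applications of G ↦ D[G], and obtain M_{s,m} by k applications of G ↦ D[G] W_m^⟨m⟩.

Condition (C1) follows by induction on j. If ℓ_s(Y) ≤ m, then Y ∈ 𝓢₀ and μ_j(Y) ≤ m for all j, which gives (C2). Condition (C3) follows from k applications of Lemma 17(b).

It remains to prove (C4). We show by induction on j that Q_j has this property at every Y ∈ 𝓢_j. For j = 0 this is clear. Let j ≥ 1, w := σ(Q_j(Y)) and n := n_j(Y). Start with the neighbourhood from Lemma 18. Any Y′ ∉ 𝓢_j has Q_j(Y′) = ⊤, so we need only consider Y′ ∈ 𝓢_j. For these, n_j(Y′) ≥ n.

*Case 1: Y ∉ 𝓢_{j−1}.* Then w is a product of n words of L(D), and μ_j(Y) = ∞. Shrink the neighbourhood so that μ_j(Y′) ≥ max(n, |w|). If Y′ ∉ 𝓢_{j−1}, then Q_j(Y′) evidently generates w. If Y′ ∈ 𝓢_{j−1}, we erase its first factor and generate w from n copies of W_{μ_j(Y′)}, by Lemma 17(a).

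*Case 2: Y ∈ 𝓢_{j−1}.* Shrink the neighbourhood so that μ_j(Y′) ≥ μ_j(Y) and the induction hypothesis applies to σ(Q_{j−1}(Y)). If Y′ ∈ 𝓢_{j−1}, we generate w factor by factor, with z receiving ε or σ(z). If Y′ ∉ 𝓢_{j−1}, then Lemma 18 gives

n_j(Y′) ≥ (q+2)n ≥ 1 + (q+1)n.

By Lemma 17(a), w is a product of 1 + (q+1)n words of L(D). So Q_j(Y′) generates it.

Thus, every node has a cell, and Theorem 9 completes the proof of Theorem 13.

### 5.3 Some remarks on depth and on the complexity of learning

Neither implication in Proposition 5 can be reversed.

**Example 19** In the class {ℕ \ {n} | n ∈ ℕ}, every ↓Y is a singleton. So all languages have finite depth, with k = 1. None has a characteristic sample.

**Example 20** Consider the indexed family consisting of

- L := {(1, j) | j ∈ ℕ},
- A_n := {(0, j) | j ≥ n} ∪ L for even n, and
- A_{n,k} := {(0, j) | j ≥ n} ∪ {(1, j) | j < k} for odd n and k ∈ ℕ.

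It is inferrable. The learner conjectures L until some pair (0, j) appears. From then on it uses the least such j as n and, if n is odd, the least consistent k.

Assume that L has finite depth. All A_{n,k} lie in 𝓢₀, and no A_n does. Let j be minimal such that some A_n lies in 𝓢_j. Fix finitely many open classes that determine 𝓢_{j−1} within ↓A_n, and let ν(Y) be the number of them containing Y. For even m > n and large k, the language A_{m−1,k} lies in all those that contain A_m. It belongs to 𝓢_{j−1}, whereas A_m does not. Since A_{m−2} ⊇ A_{m−1,k}, we obtain

ν(A_{m−2}) ≥ ν(A_{m−1,k}) > ν(A_m).

This gives an infinite descending sequence in ℕ, a contradiction. So this inferrable family has no copy in ePAT_tf,Σ for any |Σ| ≥ 3.

The obstacle disappears if only hypotheses, rather than texts, have to be translated back. Following Jain, Sharma [9], a class 𝓛 is *strongly reducible* to 𝓚 if there are two computable translations with the following properties. The first turns every text for L ∈ 𝓛 into a text for a language of 𝓚 that depends only on L. The second turns every sequence converging to an r.e. index of that language into one converging to an r.e. index of L. This relation is transitive. An inferrable class is *strongly complete* if every inferrable class is strongly reducible to it.

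**Theorem 21 (Jain, Kinber, Wiehagen [8])** *The class of the sets R_r := [0, r] ∩ ℚ, for rational r ∈ [0, 1], is strongly complete.*

**Theorem 22** *Let |Σ| ≥ 3. Then ePAT_tf,Σ is strongly complete.*

**PROOF.** The class is inferrable [12,16]. By Corollary 11, we can compute patterns α_r such that L(α_r) ⊆ L(α_{r′}) if and only if r ≤ r′. By Theorem 1 we may take them to be succinct, and by Theorem 2(d) we can compute telltales T_r for them.

Given a text for R_r, enumerate L(α_{r′}) for every r′ that appears. This produces a text for L(α_r).

Conversely, let e₀, e₁, … converge to an index of L(α_r). At stage n, let E be the set enumerated by e_n within n steps. Among the first n rationals in [0, 1], search for the first r′ with T_{r′} ⊆ E ⊆ L(α_{r′}), and output a fixed index of R_{r′}; output 0 if there is none. Each r′ < r eventually fails the second test. Each r′ > r fails the first test once e_n has converged, since T_{r′} is a telltale. The number r eventually passes both. So the outputs converge to an index of R_r, and Theorem 21 applies. □

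## 6 Conclusion

We have characterised, for every non-unary alphabet, the countable classes that have a copy among the terminal-free E-pattern languages. The inclusion order is the same for all these alphabets, and it contains every countable partial order. The range of classes with a copy changes exactly twice: when a third letter is added, and when the alphabet becomes infinite. The proofs show the cause of each change. A third letter can serve as an indivisible marker for one variable while two others encode the rest of the pattern, and this enforces finite depth. An infinite alphabet provides such markers for all variables at once, and this enforces characteristic samples.

Unary alphabets and patterns with terminal symbols have not been treated. It also remains open which indexed families have *effective* copies over three or more letters.
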